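# ONE HESSIAN PRECONDITIONS A STRONGLY CONVEX FUNCTION WHOSE SPECTRAL GAPS STAY IN PLACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that store curvature usually refresh it, because a Lipschitz Hessian can change in proportion to the distance traveled. We show that the spectrum alone can make refreshes unnecessary. Suppose that a strongly convex function has a Lipschitz Hessian whose eigenvalues lie, at every point of $\mathbb R^d$, in the same $m$ disjoint intervals. Nothing is assumed about eigenvectors. We prove that the Hessian at one point yields a preconditioner on any ball around that point, with condition number $O_m(\bar\kappa T^{2(m-1)})$. Here $\bar\kappa$ is the product of the intervals' condition numbers, and $T$ is logarithmic in the radius, the Hessian Lipschitz constant, and the full condition number. The bound is dimension-free. For fixed $m$, its refined form is sharp on large balls when each interval has condition number at least four. Given the intervals, a principal-subspace method with one curvature computation therefore reaches relative accuracy $\varepsilon$ from any starting point with $O_m(\sqrt{\bar\kappa}\,T^{m-1}\log(1/\varepsilon))$ gradients. In high dimensions and at high accuracy, no deterministic method improves on this by more than logarithmic factors, even with all derivatives at every query. Finally, a gap that is allowed to move behaves differently. In the plane, every smooth strongly convex function with bounded derivatives of order two and higher can be approximated, uniformly in gradient, by functions with an arbitrarily large eigenvalue ratio at every point and a principal direction that turns in proportion to distance.

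## 1 INTRODUCTION

A preconditioner for a quadratic is computed once. For a general objective, the Hessian varies and stored curvature may become misleading. Standard perturbation theory bounds the rotation of an eigenspace by the change in the matrix divided by the eigengap (Davis & Kahan, 1970). With an $L_H$-Lipschitz Hessian, this certifies reuse over a distance proportional to $1/L_H$.

The principal-subspace Newton–gradient (PSNG) methods of Anonymous (2026) are built on this estimate. They compute a leading eigenspace from Hessian–vector products (HVPs) and treat it separately from its complement. The lazy variant refreshes the subspace after a fixed accumulated step length. Near the minimizer, the rate is governed by the remaining spectrum. Farther away, the guarantee comes from a line search and shows no such acceleration. In their experiments, however, the initial subspace stays effective, and most of the benefit of refreshing comes from the projected Hessian.

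Perturbation theory treats the Hessians along a path as an arbitrary family of matrices. It does not use the fact that they are second derivatives of one function. This leads to two questions: *when do the eigenvalues alone guarantee that curvature computed at one point remains useful far away, and how much can refreshing it gain?*

**Contributions.** The first three results concern strongly convex functions with a Lipschitz Hessian whose spectrum lies everywhere in $m$ fixed intervals.

- *One Hessian is a preconditioner far from where it was computed.* The overlap between eigenspaces at different points decays as a product over all the gaps between them. As a result, each gap contributes at most a squared logarithm to the preconditioned condition number. Examples match the bound for fixed $m$, large radius, and intervals of ratio at least four.
- *Global acceleration without refreshes.* An accelerated PSNG method that knows the intervals uses HVPs only at its starting point. Its gradient complexity depends only polylogarithmically on $L_H$ and on the initial distance.
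- *Refreshes cannot do much better.* The class contains a copy of every problem with condition number $\bar\kappa$. In high dimensions and at high accuracy, our bound is therefore optimal up to logarithms among deterministic methods of any order.
- *A pointwise eigengap does not prevent rotation.* In the plane, an arbitrarily small change of gradient can open a gap of any ratio at every point. The worst-case net rotation of the principal direction switches from logarithmic to linear when this ratio drops below the condition number of the remaining spectrum.

**Relation to prior work.** Global bounds for spectral preconditioning and lazy Hessians need no gap, but they depend polynomially on a Hessian regularity constant (Doikov et al., 2023; 2024; Liu et al., 2023; Zhang et al., 2026). Hessian stability gives global rates for Newton-type methods, and it is usually assumed or derived from third derivatives (Karimireddy et al., 2018). We derive it from eigenvalues. Kelner et al. (2022) obtain $O_m(\sqrt{\bar\kappa}\log^{m-1}\kappa\,\log(1/\varepsilon))$ gradients for sums of functions on mutually orthogonal subspaces. We remove that decomposition, at the price of one curvature computation and a logarithmic dependence on $L_H$. Su et al. (2026) derive secant inequalities from a fixed gap and exhibit logarithmically rotating eigenspaces. Appendix A credits the techniques used in the proofs.

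## 2 CLUSTERED SPECTRA AND FROZEN CURVATURE

Let $f\in C^2(\mathbb R^d)$ and $H(x):=\nabla^2f(x)$. Unmarked norms are Euclidean or spectral.

**Assumption 2.1 (Fixed clusters).** There are $m\ge2$ intervals with $0<\mu_1\le L_1<\mu_2\le L_2<\dots<\mu_m\le L_m$ such that, for all $x,y\in\mathbb R^d$,
$$\operatorname{spec}H(x)\subset\bigcup_{i=1}^m[\mu_i,L_i],\qquad \|H(x)-H(y)\|\le L_H\|x-y\|.$$

Write $\mu:=\mu_1$, $L:=L_m$, and
$$\kappa:=\frac L\mu,\qquad \kappa_i:=\frac{L_i}{\mu_i},\qquad \bar\kappa:=\prod_{i=1}^m\kappa_i,\qquad \theta_k:=\frac{L_k}{\mu_{k+1}}.$$
Thus $\kappa=\bar\kappa\prod_k\theta_k^{-1}$. Let $\Pi_i(x)$ be the spectral projector of $H(x)$ for the $i$th interval, and let $\Pi_{\le i}$ and $\Pi_{\ge i}$ be the corresponding sums. Their ranks are constant by continuity. The PSNG setting is $m=2$, with $\kappa_1$ the condition number of the remaining spectrum.

For a radius $D>0$, define
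$$T:=m\log(2\kappa)+\log\Big(2+\frac{L_HD}{\mu}\Big),\qquad \gamma_k:=\min\{1,\,500\,T\sqrt{\theta_k}\},\tag{2.1}$$
$$\beta_i:=\mu\prod_{k<i}\gamma_k^{-2},\qquad \kappa_D:=\kappa\prod_{k=1}^{m-1}\gamma_k^2=\bar\kappa\prod_{k=1}^{m-1}\min\{\theta_k^{-1},(500\,T)^2\}.\tag{2.2}$$
Numerical constants are not optimized.

**A single curvature computation.** Let $r$ be the rank of $\Pi_{\ge2}$. As in PSNG, we approximate the range of $\Pi_{\ge2}(x_0)$ by block power iteration.

**Assumption 2.2 (Initial overlap).** The largest principal angle between this range and an orthonormal starting block $Q_0\in\mathbb R^{d\times r}$ has tangent at most a known $\Gamma<\infty$.

After $K$ rounds, the projector error is at most $\Gamma\theta_1^K$ (Saad, 2011).

---

**Algorithm 1** Frozen accelerated PSNG

**Input:** $x_0$ with $\nabla f(x_0)\neq0$, the intervals, $L_H$, $Q_0$, $\Gamma$.

1. Evaluate (2.1) and (2.2) at $D:=10\kappa\|\nabla f(x_0)\|/\mu$.
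2. Run $K_{\rm boot}:=\lceil\log\max\{1,\Gamma\sqrt\kappa\}/\log(1/\theta_1)\rceil$ block-power rounds on $H(x_0)$ to obtain an orthonormal $P$. Form $\widetilde B:=P^\top H(x_0)P$.
3. With $p(\lambda):=\sum_i\beta_i\lambda/(\lambda+\mu_i)$, set
$$A:=10m^2\kappa_D\;p\big(P\widetilde BP^\top+L_1I\big),\qquad \alpha:=(100m^5\kappa_D)^{-1/2}.$$
4. Starting from $x_{-1}:=x_0$, repeat
$$y_t:=x_t+\frac{1-\alpha}{1+\alpha}(x_t-x_{t-1}),\qquad x_{t+1}:=y_t-A^{-1}\nabla f(y_t).$$

---

The matrix $A$ is a multiple of the identity plus a matrix of rank $r$. After initialization, each iteration costs one gradient and $O(dr)$ operations.

## 3 HESSIAN STABILITY ACROSS FIXED GAPS

We first bound how much a direction of low curvature at $x$ can overlap a direction of high curvature at $y$.

**Theorem 3.1 (Product law for eigenspaces).** *Under Assumption 2.1, if $\|x-y\|\le D$ and $i<j$, then*
$$\|\Pi_{\ge j}(y)\,\Pi_{\le i}(x)\|\le\prod_{k=i}^{j-1}\gamma_k .$$

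Distance enters only through a logarithm, and neither $d$ nor the multiplicities appear. The proof is in Appendices B.1 and B.2.

Preconditioning needs the whole product. Consider narrow clusters near $1$, $\sqrt\kappa$, and $\kappa$. Either gap alone bounds the overlap of the extreme eigenspaces by $O(T\kappa^{-1/4})$. That would allow a direction of curvature $1$ to acquire curvature of order $T^2\sqrt\kappa$. The product reduces this to $O(T^4)$.

**Theorem 3.2 (One Hessian as a preconditioner).** *Under Assumption 2.1, fix $x$ and let $B:=\sum_i\beta_i\Pi_i(x)$. Then*
$$m^{-2}B\preceq H(y)\preceq m^2\kappa_D\,B\qquad\text{whenever }\|y-x\|\le D.$$
*In particular, $H(y)\preceq m^4\kappa_D\,H(x)$ for all such $y$.*

After one linear change of variables, $f$ has condition number at most $m^4\bar\kappa(500\,T)^{2(m-1)}$ on the entire ball. This is a property of the objective, so it is available to any method confined to the ball, including methods with noisy gradients. The proof is in Appendix B.3. The next result shows that no fixed preconditioner does substantially better.

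**Proposition 3.3 (Sharpness).** *There are universal $c,C>0$ with the following property. Suppose that every $\kappa_i\ge4$ and that $L_HD/\mu\ge\kappa^{Cm}$. Put $\gamma_k':=\min\{1,cT\sqrt{\theta_k}/m\}$. Then some $f$ on $\mathbb R^m$ satisfies Assumption 2.1 and has points $x,y$ at distance $D$ with*
$$\|\Pi_m(y)\Pi_1(x)\|\ge\prod_k\gamma_k'.$$
*Moreover, if $B\succ0$, $B\preceq H(x)$, and $H(y)\preceq K'B$, then $K'\ge\frac\kappa4\prod_k\gamma_k'^2$.*

For fixed $m$ in this regime, the worst-case condition number of the best frozen preconditioner is therefore $\Theta_m(\kappa_D)$, including the power of the logarithm. The construction is in Appendix B.4.

## 4 GLOBAL CONVERGENCE WITHOUT REFRESHES

Let $x^\star$ be the minimizer and $\Delta(x):=f(x)-f(x^\star)$.

### 4.1 Convergence of Frozen PSNG

**Theorem 4.1 (Global rate).** *Under Assumptions 2.1 and 2.2, Algorithm 1 uses $r(K_{\rm boot}+1)$ HVPs, all at $x_0$, and satisfies $\Delta(x_t)\le2(1-\alpha)^t\Delta(x_0)$. Hence, for $0<\varepsilon<1$, it reaches $\Delta(x_t)\le\varepsilon\Delta(x_0)$ within*
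$$\Big\lceil10\,m^{5/2}\sqrt{\bar\kappa}\,(500\,T)^{m-1}\log(2/\varepsilon)\Big\rceil$$
*iterations, where $T$ is evaluated in step 1.*

The method has no separate global phase. Its HVP count is independent of both $\varepsilon$ and $L_H$. The proof is in Appendix C.1.

### 4.2 A Lower Bound for Methods That Refresh

The bound contains the condition number of every cluster. One might hope that fresh projected Hessians would remove all but $\kappa_1$, as they do on quadratics. The following embedding rules this out.

**Proposition 4.2 (Embedding).** *Suppose that every $\kappa_i>1$. There are $c_1,\dots,c_m>0$, depending only on the intervals, with the following property. For any $g\in C^2(\mathbb R^n)$ with $I\preceq\nabla^2g\preceq\bar\kappa I$, the function*
$$f(x_1,\dots,x_m):=\sum_i\frac{\mu_i}2\|x_i\|^2+\frac{g(y)-\frac12\|y\|^2}{\bar\kappa-1},\qquad y:=\sum_ic_ix_i,$$
*has its Hessian spectrum in $\bigcup_i[\mu_i,L_i]$. Its minimum for a given $y$ is $g(y)/(\bar\kappa-1)$.*

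**Theorem 4.3 (Lower bound for all orders).** *Suppose that every $\kappa_i>1$, that $\bar\kappa\ge4$, and that $0<\varepsilon\le\bar\kappa^{-2}$. Consider any deterministic method that receives the value and all derivatives at each query. There is a smooth $f$ satisfying Assumption 2.1 on which it needs at least*
$$\tfrac1{16}\sqrt{\bar\kappa}\,\log(1/\varepsilon)$$
*queries to query a point with $\Delta(x)\le\varepsilon\Delta(0)$. Each cluster of $f$ has multiplicity $O(\sqrt{\bar\kappa}\log(1/\varepsilon))$, and step 1 at $x_0=0$ gives $T=O(m\log\kappa+\log(1/\varepsilon))$.*

Thus, for fixed $m$ and unrestricted multiplicities, refreshing at every iteration saves at most logarithmic factors in the worst-case iteration count. Proofs are in Appendices C.2 and C.3.

## 5 GAPS THAT MOVE

Block power iteration needs only a pointwise ratio $\lambda_r(x)\ge G\lambda_{r+1}(x)$, with eigenvalues in decreasing order. Assumption 2.1 asks for more, since it requires the same interval to be free of eigenvalues everywhere. We now show that the difference matters, however large $G$ is.

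Let $\mathcal S$ be the class of smooth functions on $\mathbb R^2$ whose derivatives of each order at least two are bounded. If $\lambda_1>\lambda_2$ everywhere, the leading eigenvector can be written as $(\cos\vartheta(x),\sin\vartheta(x))$ with $\vartheta:\mathbb R^2\to\mathbb R$ continuous. We call $\vartheta$ the *turning angle*.

**Theorem 5.1 (Opening a gap everywhere).** *Let $f\in\mathcal S$ satisfy $aI\preceq\nabla^2f\preceq bI$ with $0<a\le b$. For all $G>1$ and $\eta>0$, there is $\tilde f\in\mathcal S$ such that $\|\nabla\tilde f-\nabla f\|\le\eta$ on $\mathbb R^2$ and the Hessian eigenvalues of $\tilde f$ satisfy, at every point,*
$$\lambda_1\ge G\lambda_2,\qquad \lambda_1\in[a-\eta,\,Gb+\eta],\qquad \lambda_2\in[a/G-\eta,\,b+\eta].$$
*Moreover, its turning angle is $\vartheta(x)=-x_1/2+O(1)$.*

Even an isotropic quadratic, which has no preferred direction, is a limit of such functions. The Hessian Lipschitz constant of $\tilde f$ and the $O(1)$ term depend on $f$, $G$, and $\eta$, and we do not estimate them. The eigenvalue ranges give an exact threshold.

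**Corollary 5.2 (Threshold for net rotation).** *Fix $G>1$ and $0<\mu\le\ell$, and put $\kappa_\perp:=\ell/\mu$. Consider functions on $\mathbb R^2$ with a bounded Lipschitz Hessian such that $\lambda_2\in[\mu,\ell]$ and $\lambda_1\ge G\lambda_2$ everywhere.*

1. *If $G>\kappa_\perp$, each such $f$ satisfies $|\vartheta(x)-\vartheta(y)|\le C_f\log(2+\|x-y\|)$.*
2. *If $G<\kappa_\perp$, some such $f$ satisfies $\vartheta(x)=-x_1/2+O(1)$.*

A stored direction keeps its projector error below a fixed $\delta<1$ only while $\vartheta$ varies by less than $\pi$. In the second case, maintaining that accuracy along *any* continuous path from $x$ to $y$ requires at least $|x_1-y_1|/(2\pi)-O(1)$ refreshes. This is the linear growth produced by an accumulated-step-length rule. Appending quadratic coordinates with extreme curvatures gives the same example for every $1\le r<d$. Proofs are in Appendix D.

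## 6 CONCLUSION

When a Lipschitz Hessian has its spectrum in finitely many fixed positive intervals, one curvature computation reduces the condition number to the product of the cluster condition numbers, up to logarithms. In the high-dimensional worst case, further curvature information saves only logarithms for deterministic methods. When the gap moves, maintaining an accurate subspace can require refreshes in proportion to distance. The positive results assume gaps on all of $\mathbb R^d$ and exact HVPs. It remains open whether gaps on the initial sublevel set suffice, and whether Theorem 5.1 holds for general objectives in higher dimensions.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices B–D contain the proofs.

## A EXTENDED RELATED WORK

### A.1 Rigidity and subspace stability

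John (1961) showed that maps with nearly orthogonal Jacobians rotate only logarithmically; see also Benyamini & Lindenstrauss (2000, Chapter 14). We apply this idea after the change of variables of Minty (1962). The midpoint estimate in Lemma B.1 is a weighted form of John's near-additivity argument. The weight is what makes the gains from different gaps multiply. Su et al. (2026) also use global inversion under a spectral gap, and Appendix B.4 is an anisotropic, multi-gap version of their spiral. Liao & Kyrillidis (2026) relate subspace stability to spectral separation for classifiers under gradient flow.

### A.2 Oracle lower bounds

Kelner et al. (2022) prove a product lower bound for first-order methods using quadratics, which a Hessian oracle solves at once. Our embedding uses the classical formula for a rank-one update (Golub, 1973). The embedded function is the chain of Nesterov (2004), flattened as in Woodworth & Srebro (2016) and Arjevani & Shamir (2017).

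### A.3 Convex integration

Theorem 5.1 adds successively faster oscillations, in the tradition of Nash (1954) and Gromov (1986). One wave gives no gain where it crosses zero, so we use two waves and a corrector. We recall that a periodic function without umbilic points underlies the smooth counterexample to Carathéodory's conjecture announced by Alpöge in 2026. That recollection suggested Section 5, and we claim no novelty for the existence of such periodic functions.

## B PROOFS FOR HESSIAN STABILITY

We use the Hadamard–Lévy theorem (Plastock, 1974): a $C^1$ map of $\mathbb R^d$ whose Jacobians have inverses of norm at most $c$ is a diffeomorphism onto $\mathbb R^d$ with a $c$-Lipschitz inverse.

### B.1 A weighted bound across one gap

Fix $k$ with $\theta_k\le1/4$. Write $\ell:=L_k$, $\Lambda:=\mu_{k+1}$, and $\Pi:=\Pi_{\ge k+1}$. Define $|v|_x^2:=v^\top\min\{H(x),\ell\}\,v$, where the minimum acts on eigenvalues. Then $\sqrt\mu\|v\|\le|v|_x\le\sqrt\ell\|v\|$.

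**Lemma B.1.** *Let $w$ be a unit vector with $|w|_{x'}\le\nu$ whenever $\|x'-x\|\le10\kappa^2D$. Let $n\ge\log_2(2+4\kappa^3L_HD/\mu)$ be an integer. Then, for $\|y-x\|\le D$,*
$$\|(\Pi(y)-\Pi(x))w\|\le52\,n\,\nu/\sqrt\Lambda.$$

*Proof.* **Change of variables.** Put $s:=\sqrt{\ell\Lambda}$ and $e:=\sqrt{\ell/\Lambda}\le1/2$. The map $x\mapsto z:=x+\nabla f(x)/s$ is a $2\kappa$-Lipschitz diffeomorphism with a $1$-Lipschitz inverse. We regard $H$, $\Pi$, and $|\cdot|$ as functions of $z$. Define
$$R(z):=x-\nabla f(x)/s,\qquad J(z):=R'(z)=(sI-H)(sI+H)^{-1}.$$

For an eigenvalue $\lambda$ of $H$, let $u:=\min\{\lambda/s,s/\lambda\}$. The gap gives $u\le\min\{\lambda,\ell\}/s\le e$. The corresponding eigenvalue of $J$ is $\varrho=\pm(1-u)/(1+u)$, with the plus sign when $\lambda\le\ell$. Therefore $1/3\le|\varrho|\le1$, and
$$\varrho^{-2}-1\le16u,\qquad \ell(1-\varrho)^2\le4\min\{\lambda,\ell\},\qquad (1-|\varrho|)^2\le4ue\le\frac{4\min\{\lambda,\ell\}}\Lambda .$$
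For every vector $v$, it follows that
$$\|J^{-1}v\|^2\le\|v\|^2+\frac{16}s|v|_z^2,\qquad \|(I-J)v\|\le\frac{2|v|_z}{\sqrt\ell},\qquad \|(J-I+2\Pi)v\|\le\frac{2|v|_z}{\sqrt\Lambda}.\tag{B.1}$$
Also, $R$ is $1$-Lipschitz, and by Hadamard–Lévy it has a global $3$-Lipschitz inverse.

**Midpoint estimate.** Suppose that $|w|_{z'}\le\nu$ on the ball of radius $3t$ about some $z$. Set $a_\pm:=R(z\pm tw)-R(z)$. We claim that
$$\|a_++a_-\|\le96\,t\nu/\sqrt\Lambda.\tag{B.2}$$

Integrating the second inequality of (B.1) gives $\sqrt\ell\,\|a_\pm\mp tw\|\le2t\nu$. Hence $|a_\pm|_{z'}\le3t\nu$ throughout the ball. The preimage under $R$ of the segment from $R(z)$ to $R(z)+a_\pm$ lies in this ball. Integrating $J^{-1}a_\pm$ along the segment and using (B.1) gives
$$t^2\le\|a_\pm\|^2+144\,t^2\nu^2/s.$$

For arbitrary $b\in\mathbb R^d$, let $v$ solve $R(z+v)=R(z)+b$. The same integration, now with $|b|^2\le\ell\|b\|^2$, gives $\|v\|^2\le(1+16e)\|b\|^2$. Since $R$ is $1$-Lipschitz,
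$$\|a_+-b\|^2+\|a_--b\|^2\le\|tw-v\|^2+\|tw+v\|^2=2t^2+2\|v\|^2.$$
Expanding and combining these bounds yields
$$-2\langle a_++a_-,b\rangle\le288\,t^2\nu^2/s+32e\|b\|^2.$$
Taking $b=-(a_++a_-)/(32e)$ and using $e/s=1/\Lambda$ proves (B.2).

**Passage through scales.** Let $Q_t(z):=(R(z+tw)-R(z))/t$. Applying (B.2) at $z+tw$ gives
$$\|Q_{2t}(z)-Q_t(z)\|\le48\,\nu/\sqrt\Lambda,\tag{B.3}$$
provided that $|w|\le\nu$ within distance $4t$ of $z$.

Let $z_x,z_y$ correspond to $x,y$, so that $\|z_x-z_y\|\le2\kappa D$. Put $t_1:=4\kappa^2D$ and $t_0:=2^{-n}t_1$. We apply (B.3) $n$ times at each of $z_x,z_y$ to pass from $t_0$ to $t_1$. All points involved lie within $2t_1+2\kappa D\le10\kappa^2D$ of $z_x$, so the hypothesis covers them.

At the large scale, $\|Q_{t_1}(z_x)-Q_{t_1}(z_y)\|\le2\|z_x-z_y\|/t_1\le1/\kappa$. At the small scale, $J=2s(sI+H)^{-1}-I$ is $(2L_H/\mu)$-Lipschitz, so $\|Q_{t_0}(z)-J(z)w\|\le L_Ht_0/\mu\le1/\kappa$. Since $\nu\ge\sqrt\mu$, we have $1/\kappa\le\nu/\sqrt\Lambda$. Thus
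$$\|(J(z_x)-J(z_y))w\|\le(96n+3)\,\nu/\sqrt\Lambda.$$
The last inequality of (B.1) now gives $2\|(\Pi(x)-\Pi(y))w\|\le(96n+7)\nu/\sqrt\Lambda$. Since $n\ge1$, the lemma follows. ∎

### B.2 Proof of Theorem 3.1

*Proof.* Let $n:=\lceil\log_2(2+4\kappa^3(10\kappa^2)^{m-1}L_HD/\mu)\rceil$. Then $n\le4T/\log2$, so $80n\le500\,T$.

Merge neighboring intervals across every gap with $\gamma_k=1$. This preserves Assumption 2.1, can only enlarge the two projectors, and removes only factors equal to one. If clusters $i$ and $j$ merge, the claim is trivial. Keeping $n$ fixed and relabeling, we may therefore assume that every gap has $\gamma_k<1$, and in particular $\theta_k\le1/4$.

Fix a unit vector $w$ in the range of $\Pi_{\le i}(x)$. For $j\ge i$, put
$$D_j:=(10\kappa^2)^{m-j}D,\qquad b_j:=\prod_{k=i}^{j-1}80n\sqrt{\theta_k}.$$
We show by induction that $\|\Pi_{\ge j}(y)w\|\le b_j$ whenever $\|y-x\|\le D_j$. For $j=i$, this holds because $b_i=1$.

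Suppose it holds up to $j$. On the ball of radius $D_j$,
$$w^\top\min\{H,L_j\}\,w\le L_i+\sum_{k=i+1}^jL_k\|\Pi_{\ge k}w\|^2\le\sum_{k=i}^jL_kb_k^2\le2L_jb_j^2.$$
The last step uses $L_{k+1}b_{k+1}^2=(80n)^2\kappa_{k+1}L_kb_k^2\ge2L_kb_k^2$. Apply Lemma B.1 to gap $j$, with radius $D_{j+1}$ and $\nu=\sqrt{2L_j}\,b_j$. Since $\Pi_{\ge j+1}(x)w=0$,
$$\|\Pi_{\ge j+1}(y)w\|\le52\sqrt2\,n\sqrt{\theta_j}\,b_j\le b_{j+1}.$$
This completes the induction. Finally, $D_j\ge D$ and $b_j\le\prod_{k=i}^{j-1}\gamma_k$. ∎

### B.3 Proof of Theorem 3.2

*Proof.* Let $w$ be a unit vector in the range of $\Pi_i(x)$. Theorem 3.1, applied in both orders of $x$ and $y$, gives
$$w^\top H(y)w\le\sum_{j\ge i}L_j\prod_{k=i}^{j-1}\gamma_k^2,\qquad w^\top H(y)^{-1}w\le\sum_{j\le i}\mu_j^{-1}\prod_{k=j}^{i-1}\gamma_k^2.$$
Because $\gamma_k^2\ge\theta_k$, the largest term of the first sum has $j=m$ and equals $\kappa_D\beta_i$. The largest term of the second has $j=1$ and equals $1/\beta_i$.

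Split a general vector into its $m$ spectral components at $x$ and apply Cauchy–Schwarz. This gives $H(y)\preceq m^2\kappa_DB$ and $H(y)^{-1}\preceq m^2B^{-1}$. The final assertion follows from $B\preceq m^2H(x)$. ∎

### B.4 Proof of Proposition 3.3

*Proof.* **Gluing quadratics.** Let $A_0,\dots,A_N$ have spectra in $[\mu,L]$. Suppose that $E_j:=A_j^{-1/2}(A_{j+1}-A_j)A_j^{-1/2}$ has norm at most a small universal $c_0\le1/2$. Fix a smooth $\chi$ equal to one on $(-\infty,1/4]$ and zero on $[1,\infty)$. Define
$$f(x):=\tfrac12x^\top A_0x+\tfrac12\sum_{j<N}\chi\big(16^jx^\top A_jx/\mu\big)\,x^\top(A_{j+1}-A_j)x.$$
Since $A_j\preceq2A_{j+1}$, the $j$th cutoff equals one near the support of the next.

In the variable $u=4^jA_j^{1/2}x/\sqrt\mu$, the $j$th term is $\mu16^{-j}$ times $\frac12\chi(\|u\|^2)u^\top E_ju$. The second and third derivatives of the latter function are $O(c_0)$, independently of dimension. For small $c_0$, each Hessian of $f$ therefore lies between $A_j/2$ and $2A_j$ for some $j$. The Hessian is $O(L\sqrt\kappa\,4^N)$-Lipschitz, equals $A_0$ on the unit sphere, and equals $A_N$ at the origin.

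**The sequence of matrices.** Fix an integer $n\ge1$ and start from $A_0=\operatorname{diag}(2\mu_1,\dots,2\mu_m)$. For $k=1,\dots,m$, do the following.

1. Raise the $k$th eigenvalue from $2\mu_k$ to $L_k/2$ in $O(\log\kappa_k)$ steps.
2. If $k<m$, rotate eigenvectors $k$ and $k+1$ in their plane in $n$ equal steps, through a total angle $\phi_k:=\min\{\pi/2,c_1n\sqrt{\theta_k}\}$.

A rotation $Q$ through an angle $\phi$ in that plane satisfies $\|A^{-1/2}QA^{1/2}-I\|\le2\phi/\sqrt{\theta_k}$. The steps are thus admissible for a small universal $c_1$, and $N\le mn+O(\log\kappa)$. The $k$th eigenvalue always lies in $[2\mu_k,L_k/2]$, so the Hessians of $f$ have the required spectrum.

The final top eigenvector has first coordinate $\pm\prod_k\sin\phi_k$. Consequently,
$$e_1^\top A_Ne_1\ge\tfrac L2\prod_k\sin^2\phi_k,\qquad e_1^\top A_0e_1=2\mu.$$
Replace $f$ by $D^2f(\cdot/D)$ and take $n:=\lfloor\log(L_HD/\mu)/(4m)\rfloor$. If $C$ is large enough, the Hessian is $L_H$-Lipschitz and $n=\Omega(T/m)$. Both claims follow with $y=0$ and $\|x\|=D$. ∎

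## C PROOFS FOR CONVERGENCE AND THE LOWER BOUND

### C.1 Proof of Theorem 4.1

*Proof.* **The computed preconditioner.** Let $H_0:=H(x_0)$, and let $B$ be the matrix of Theorem 3.2 at $x_0$. The function $p$ is operator monotone, and $p(c\lambda)\le cp(\lambda)$ for $c\ge1$.

Take $\lambda\in[\mu_j,L_j]$. The $j$th term of $p(\lambda)$ is at least $\beta_j/2$. Every term is at most $\beta_j$, because $\beta_i\le\beta_j$ for $i\le j$ and $\beta_i/\beta_j\le\mu_i/L_j$ for $i>j$. Also $\lambda+L_1\le2\max\{\lambda,L_1\}$, and this maximum lies in cluster $j$. Hence
$$B/2\preceq p(H_0+L_1I)\preceq2mB.$$

The projector $Q:=PP^\top$ has error at most $\kappa^{-1/2}$. Every $u$ with $Qu=0$ therefore satisfies $u^\top H_0u\le(L_1+L/\kappa)\|u\|^2\le2L_1\|u\|^2$. It follows that $\|H_0^{1/2}v\|$ and $\|H_0^{1/2}Qv\|$ differ by at most $\sqrt{2L_1}\|v\|$. Each of $H_0+L_1I$ and $QH_0Q+L_1I$ is thus at most five times the other. This gives $B/10\preceq p(QH_0Q+L_1I)\preceq10mB$. By Theorem 3.2,
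$$\alpha^2A\preceq H(y)\preceq A\qquad\text{for }\|y-x_0\|\le D.\tag{C.1}$$

**One accelerated step.** We recall the standard potential argument, to show where (C.1) is used. Take coordinates with $A=I$ and $x^\star=0$. Put $v_t:=x_{t-1}+(x_t-x_{t-1})/\alpha$ and $g:=\nabla f(y_t)$. Then $y_t-x_t=\alpha(v_t-y_t)$ and $v_{t+1}=(1-\alpha)v_t+\alpha y_t-g/\alpha$. Convexity of the squared norm gives
$$\tfrac{\alpha^2}2\|v_{t+1}\|^2\le\tfrac{\alpha^2}2\big[(1-\alpha)\|v_t\|^2+\alpha\|y_t\|^2\big]-\langle g,(1-\alpha)(y_t-x_t)+\alpha y_t\rangle+\tfrac12\|g\|^2.$$
If $x^\star,x_t,y_t,x_{t+1}$ lie in the region of (C.1), then
$$\Delta(x_{t+1})+\tfrac12\|g\|^2\le\Delta(y_t)\le(1-\alpha)\big[\Delta(x_t)+\langle g,y_t-x_t\rangle\big]+\alpha\big[\langle g,y_t\rangle-\tfrac{\alpha^2}2\|y_t\|^2\big].$$
Adding the two displays shows that $\Phi_t:=\Delta(x_t)+\frac{\alpha^2}2\|v_t\|^2$ contracts by $1-\alpha$. Also $\Phi_0\le2\Delta(x_0)$.

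**The iterates stay in the ball.** Return to the original coordinates and put $\rho:=\|\nabla f(x_0)\|/\mu$. Then $\|x_0-x^\star\|\le\rho$ and $2\Delta(x_0)\le\mu\rho^2$. If the contraction holds through step $t$, both $x_t$ and $x_{t-1}$ lie within $\sqrt2\rho$ of $x^\star$. Hence $\|y_t-x^\star\|\le3\sqrt2\rho$. Since $A\succeq\mu I$, also $\|x_{t+1}-y_t\|\le3\sqrt2\kappa\rho$. All four points are therefore within $10\kappa\rho=D$ of $x_0$, and the induction continues. ∎

### C.2 Proof of Proposition 4.2

*Proof.* Define $c_i>0$ by
$$c_i^2:=(L_i-\mu_i)\prod_{j\ne i}\frac{L_j-\mu_i}{\mu_j-\mu_i}.$$
Every factor is positive because the intervals are disjoint. Partial fractions give
$$1+\sum_i\frac{c_i^2}{\mu_i-\lambda}=\prod_j\frac{L_j-\lambda}{\mu_j-\lambda}.$$
With $M:=\operatorname{diag}(\mu_i)$, the matrix determinant lemma shows that $M+cc^\top$ has eigenvalues $L_1,\dots,L_m$. The Hessian of $f$ lies between $M\otimes I$ and $(M+cc^\top)\otimes I$. Monotonicity of eigenvalues places $n$ of them in each interval.

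Setting $\lambda=0$ gives $\sum_ic_i^2/\mu_i=\bar\kappa-1$. By Cauchy–Schwarz, the minimum of $\sum_i\mu_i\|x_i\|^2$ for a given $y$ is $\|y\|^2/(\bar\kappa-1)$. This proves the last claim. ∎

### C.3 Proof of Theorem 4.3

*Proof.* Let $q:=(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$, and let $k$ be the largest integer with $q^{2k}>\bar\kappa\varepsilon$. Since $2/\sqrt{\bar\kappa}\le\log(1/q)\le4/\sqrt{\bar\kappa}$,
$$\tfrac1{16}\sqrt{\bar\kappa}\log(1/\varepsilon)\le k+1,\qquad k\le\sqrt{\bar\kappa}\log(1/\varepsilon).$$
It suffices to show that the first $k$ queries fail, and we may assume $k\ge1$.

Put $\rho:=q^k/(2\bar\kappa\sqrt k)$. Choose a smooth even $\phi$ that vanishes near zero, with $0\le\phi''\le1$, $\phi''=1$ outside $(-\rho,\rho)$, and $|\phi'''|\le2/\rho$. For orthonormal $v_1,\dots,v_k\in\mathbb R^{2k}$, write $y_j:=\langle v_j,y\rangle$ and $y_0:=1$. Let $f$ be the embedding of
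$$g(y):=\tfrac12\|y\|^2+\frac{\bar\kappa-1}4\sum_{j=0}^{k-1}\phi(y_j-y_{j+1}).$$

Choose $v_j$ on receiving query $j$, orthogonal to $v_1,\dots,v_{j-1}$ and to the vectors $y$ of the first $j$ queries. Near query $j$, all terms involving later directions vanish identically. The answers are therefore consistent with the final function, and $y_k=0$ at each of the first $k$ queries.

If $\phi(t)$ were $t^2/2$, the minimizer would have coordinates $(q^j+q^{2k+1-j})/(1+q^{2k+1})$. The $k$th of these is at least $q^k$. Since $|\phi'(t)-t|\le\rho$, the true gradient differs from that of this quadratic by at most $\bar\kappa\rho\sqrt k=q^k/2$. Strong convexity gives $y_k^\star\ge q^k/2$.

Each of the first $k$ queries thus has $g(y)-\min g\ge q^{2k}/8$, whereas $g(0)-\min g\le\bar\kappa/8$. By Proposition 4.2, $\Delta(x)/\Delta(0)\ge q^{2k}/\bar\kappa>\varepsilon$.

Finally, $\|c\|^2=\sum_i(L_i-\mu_i)\le L$. We may take $L_H=3L^{3/2}/\rho$, and $\|\nabla f(0)\|\le\sqrt L/4$. Hence $L_H\|\nabla f(0)\|/\mu^2\le\kappa^2/\rho$. This is polynomial in $\kappa/\varepsilon$, which gives the bound on $T$. ∎

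## D PROOFS FOR GAPS THAT MOVE

For a symmetric $2\times2$ matrix $A$, put
$$W(A):=A_{11}-A_{22}+2\mathrm iA_{12}=(\lambda_1-\lambda_2)e^{2\mathrm i\vartheta}.$$
If a continuous perturbation changes $W$ by less than $|W|$ at every point, the turning angles can be chosen to differ by at most $\pi/4$. We first show how to widen an existing gap. We then construct a function with a small gap and linear rotation, and deform it toward the target.

### D.1 Widening a gap

The eigenvalues of $A$ are distinct exactly when $\det A<\tau^2/4$, where $\tau:=\operatorname{tr}A$. In this subsection, all matrices have positive trace.

**Lemma D.1.** *Let $h_0,h_1$ be smooth on $(0,\infty)$, with $h_i'>0$, $h_i''>0$, and $h_i(\tau)<\tau^2/4$. Suppose that*
$$\Sigma:=\{A:h_1(\tau)\le\det A\le h_0(\tau)\}$$
*is compact, and let $\mathcal O\supset\Sigma$ be open. Let $g\in\mathcal S$ have Hessians with trace bounded away from zero and $\det\le h_0(\operatorname{tr})$. Then, for every $\eta>0$, there is $\tilde g\in\mathcal S$ with these properties:*

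1. *Its Hessians satisfy $\det\le h_1(\operatorname{tr})$, and $\|\nabla\tilde g-\nabla g\|\le\eta$ everywhere.*
2. *At each point, its Hessian equals that of $g$ or lies in $\mathcal O$.*
3. *The turning angles of $g$ and $\tilde g$ differ by a bounded function.*

*Proof.* Put $h_s:=(1-s)h_0+sh_1$ and $F_s(A):=\det A-h_s(\tau)$. We pass from $F_0\le0$ to $F_1\le0$ in finitely many steps. Taylor's formula gives
$$F_s(A+E)=F_s(A)+\langle S,E\rangle+\det E-q(\operatorname{tr}E)^2+O(\|E\|^3),\tag{D.1}$$
where $S:=(\tau-h_s'(\tau))I-A$ and $q:=h_s''(\tau)/2>0$.

**Two null directions.** Let $Z:=\{(s,A)\in[0,1]\times\Sigma:F_s(A)=0\}$. On $Z$, put $c:=h_s'(\tau)$. Convexity gives $h_s(\tau)+c(2c-\tau)\le h_s(2c)<c^2$, which means $(\lambda_1-c)(\lambda_2-c)<0$. The eigenvalues of $S$ are $\lambda_2-c$ and $\lambda_1-c$, so $S$ is indefinite on $Z$.

Fix a smooth cutoff $\chi(s,A)\in[0,1]$ that equals one near $Z$. Take it compactly supported in the set where $A\in\mathcal O$ and $\lambda_2<c<\lambda_1$. On its support, the quadratic form $S$ has unit null vectors $\xi,\zeta$ at angles $\vartheta\pm\omega$, where $\tan^2\omega=(c-\lambda_2)/(\lambda_1-c)$. By compactness, $|\xi^\top S\zeta|$ is bounded away from zero there, and $q\ge q_0>0$.

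Let $\mathcal K$ be the union of two compact sets. One is the closure of the range of the initial Hessian. The other is a compact neighborhood, inside $\mathcal O$, of the matrices in the support of $\chi$. All Hessians below remain in $\mathcal K$. On $\mathcal K\cap\{F_s\le0\}$, the gap $\lambda_1-\lambda_2$ is bounded below uniformly in $s$.

**The waves.** Suppose the current function, still called $g$, has $F_s(A(x))\le0$, where $A(x):=\nabla^2g(x)$. Regard $\chi,S,q,\xi,\zeta$ as functions of $x$, using the turning angle of $g$. On the support of $\chi$ they are Lipschitz and have bounded derivatives.

Choose a partition $\sum_{j\in\mathbb Z^2}\psi_j^2=1$ with $\psi_j(x)=\psi(x/\rho-j)$ and $\psi\in C_c^\infty((-1,1)^2)$. Assign $n_j\in\{1,2,3,4\}$ according to $j$ modulo $2$, so that distinct overlapping patches receive different values. On each patch that meets the support of $\chi$, freeze $\xi,\zeta$ at a point of the intersection and call the results $\xi_j,\zeta_j$. Summing over these patches, define
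$$u:=\sqrt2\sum_j\psi_j\cos(Nn_j\,\xi_j\cdot x),\qquad v:=\sqrt2\sum_j\psi_j\cos(Nn_j\,\zeta_j\cdot x).$$

On the support of $\chi$, both $u$ and $u^2-1$ are sums of waves $b(x)\cos(Nk\cdot x)$. Each $k$ is a constant vector of the form $n\xi(x)+O(\rho)$, with $n$ an integer and $1\le|n|\le8$. The constant term in $u^2-1$ cancels because $\sum\psi_j^2=1$. The same description holds for $v$ and $v^2-1$, with $\zeta$ in place of $\xi$. Consequently,
$$V:=\big(2q-\det(\xi,\zeta)^2\big)uv-q(u^2-1)(v^2-1)$$
is a sum of waves $b(x)\cos(Nk\cdot x)$ with $k=n\xi+n'\zeta+O(\rho)$, where both integers $n,n'$ are nonzero. Only boundedly many waves are present at each point.

For these frequencies, $k^\top Sk=2nn'\xi^\top S\zeta+O(\rho)$ is bounded away from zero when $\rho$ is small. Hence
$$E_2:=\sum\frac{b}{k^\top Sk}\,kk^\top\cos(Nk\cdot x)$$
satisfies $\langle S,E_2\rangle=V$. Its norm is bounded independently of $s$ and of the current function.

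**One step.** A term $a(x)kk^\top\cos(Nk\cdot x)$ is, up to $O(1/N)$, the Hessian of $-N^{-2}a(x)\cos(Nk\cdot x)$. The gradient of this function is $O(1/N)$. For any $t>0$, adding such functions therefore changes the Hessian by
$$E=t\chi\,(u\,\xi\xi^\top+v\,\zeta\zeta^\top)+t^2\chi^2E_2+E_3.$$
By taking first $\rho$ small and then $N$ large, we make $\|E_3\|\le t^3$ and make the change of gradient as small as we wish. The new function lies in $\mathcal S$ and is unchanged outside the support of $\chi$.

Substitute $E$ into (D.1). The term of order $t$ vanishes because $\xi$ and $\zeta$ are null. The coefficient of $t^2\chi^2$ is
$$V+\det(\xi,\zeta)^2uv-q(u+v)^2=-q(1+u^2v^2).$$
This is strictly negative even where both waves vanish. For small $t$, we obtain
$$F_s(A+E)\le F_s(A)-q_0t^2\chi^2+Ct^3,\qquad\|E\|\le Ct,\tag{D.2}$$
with $C$ independent of $s$, $t$, and the current function. For small $t$, each modified Hessian lies in $\mathcal K\cap\mathcal O$, and the turning angle changes by at most $\pi/4$.

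**Advancing $s$.** We have $F_{s+\sigma}=F_s+\sigma(h_0-h_1)(\operatorname{tr})$. Take $\sigma:=c_1t^2$, where $c_1>0$ satisfies $c_1\max_{\mathcal K}|(h_0-h_1)(\operatorname{tr})|\le q_0/2$. Where $\chi=1$, (D.2) gives $F_{s+\sigma}(A+E)\le0$ for small $t$.

The remaining pairs $(s,A)$ lie in a fixed compact subset of $\{F_s\le0\}$ that is disjoint from $Z$. If $F_s(A)=0$ and $h_0(\tau)\ge h_1(\tau)$, then $(s,A)\in Z$. By compactness, there is therefore $c_2>0$ such that each remaining pair satisfies one of the following.

- $F_s(A)\le-c_2$. Then $F_{s+\sigma}(A+E)\le-c_2+O(t^2)$.
- $(h_0-h_1)(\tau)\le-c_2$. Then $F_{s+\sigma}(A+E)\le O(t^3)-c_1c_2t^2$.

Both bounds are negative for small $t$. All smallness requirements on $t$ are independent of the step. We may thus choose $t$ so that $1/\sigma$ is an integer, and perform $1/\sigma$ steps, each changing the gradient by at most $\sigma\eta$. ∎

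### D.2 A periodic function with linear rotation

**Lemma D.2.** *There is a trigonometric polynomial $\phi$ on $\mathbb R^2$ whose Hessian has distinct eigenvalues everywhere and whose turning angle is $-x_1/2+O(1)$.*

*Proof.* Write $(x,y)$ for the coordinates, and let $U:=\cos x\cos y+\cos2x\cos2y$. Every Fourier mode of $U\sin x$ has nonzero frequency in both variables. Hence $U\sin x=\psi_{xy}$ for a trigonometric polynomial $\psi$. For $\phi:=\cos x+0.9\cos y+\epsilon\psi$,
$$W(\nabla^2\phi)=\big(0.9\cos y-\cos x+O(\epsilon)\big)+2\mathrm i\epsilon\,U\sin x,$$
where the first bracket is real. Where $\cos x=0.9\cos y$, we have $\sin x\ne0$. There also $U=3.24w^2-2.72w+1>0$, with $w:=\cos^2y$.

By periodicity and compactness, for small $\epsilon>0$ the imaginary part of $W$ is nonzero, with the sign of $\sin x$, wherever the real part vanishes. In particular $W\ne0$. The real part is negative on the lines $x\in2\pi\mathbb Z$ and positive on the lines $x\in\pi+2\pi\mathbb Z$. On successive strips between these lines, $W$ alternately avoids the negative and the positive imaginary half-axis. Its continuous argument is therefore $-x+O(1)$. ∎

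### D.3 Proof of Theorem 5.1

*Proof.* Choose $G'>G$, $0<a'<a$, and $b'>b$, as close to $G,a,b$ as needed. Fix $\delta\in(0,1)$ with
$$\delta(b-a)<(1-\delta)(1-1/G')\,a'/2.\tag{D.3}$$
Then choose a small $\eta'\in(0,a'/(2G'))$ with
$$(1-\delta)(a'-\eta')+\delta a>a',\qquad(1-\delta)(b'+\eta')+\delta b<b'.\tag{D.4}$$
Let $\mathcal O$ be the set of matrices with $a'-\eta'<\lambda_1<G'b'+\eta'$ and $a'/G'-\eta'<\lambda_2<b'+\eta'$. Consider functions in $\mathcal S$ whose Hessians lie in $\overline{\mathcal O}$. Call such a function *ready* if $\inf\lambda_1>a'$, $\sup\lambda_2<b'$, and $\inf(\lambda_1-\lambda_2)>0$. Call it *finished* if $\lambda_1\ge G'\lambda_2$ everywhere.

**A ready function can be finished.** Put
$$h_*(\tau):=\max_{c\in[a',b']}(c\tau-c^2),\qquad h_1(\tau):=\frac{G'\tau^2}{(1+G')^2}.$$
The inequality $\det\le h_*(\operatorname{tr})$ says that $[\lambda_2,\lambda_1]$ meets $[a',b']$. For a ready function, it holds with a uniform positive margin.

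We have $h_*'\in[a',b']$ and $h_*''=\frac12\mathbf 1_{[2a',2b']}$ almost everywhere. Convolve $h_*$ with a narrow Gaussian and subtract a small constant. This gives a smooth $h_0<h_*\le\tau^2/4$ with $h_0',h_0''>0$, for which $\det\le h_0(\operatorname{tr})$ still holds.

When $\lambda_1>0$, the inequality $\det\ge h_1(\operatorname{tr})$ is equivalent to $\lambda_1\le G'\lambda_2$, and likewise with both inequalities reversed. Matrices in $\Sigma$ therefore have $\lambda_1\in[a',G'b']$ and $\lambda_2\in[a'/G',b']$. Thus $\Sigma$ is a compact subset of $\mathcal O$. Lemma D.1 produces a finished function, with an arbitrarily small change of gradient and a bounded change of turning angle.

**A finished function can be moved toward $f$.** If $g$ is finished, its gap is at least $(1-1/G')a'/2$. Weyl's inequalities, (D.3), and (D.4) show that $(1-\delta)g+\delta f$ is ready. By (D.3), its turning angle is within $\pi/4$ of that of $g$.

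**Iteration.** Let $f_0:=a\|x\|^2/2$, and take $\phi$ from Lemma D.2. For small $\epsilon>0$, the function $f_0+\epsilon\phi$ is ready. Finish it to obtain $g_0$. Given $g_n$, finish $(1-\delta)g_n+\delta f$ to obtain $g_{n+1}$. Choose $\epsilon\sup\|\nabla\phi\|$ and the successive gradient errors so that their sum is at most $\eta$. By induction,
$$\tilde f_n:=g_n+(1-\delta)^n(f-f_0)$$
satisfies $\|\nabla\tilde f_n-\nabla f\|\le\eta$.

The Hessian of $\tilde f_n$ differs from that of the finished function $g_n$ by at most $(1-\delta)^n(b-a)$. For large $n$, it therefore has the required eigenvalue ratio and ranges. Finitely many steps have been taken, so its turning angle differs from that of $\phi$ by a bounded function. ∎

### D.4 Proof of Corollary 5.2

*Proof.* If $G<\kappa_\perp$, choose $a\in(G\mu,\ell)$ and apply Theorem 5.1 to $a\|x\|^2/2$ with small $\eta$.

If $G>\kappa_\perp$, then $\lambda_2\le\ell<G\mu\le\lambda_1$ everywhere. Let $c$ be the midpoint of $(\ell,G\mu)$, let $\gamma$ be its half-width, and let $L$ bound the Hessian. By Hadamard–Lévy, $V(x):=\nabla f(x)-cx$ satisfies $\|V(x)-V(y)\|\ge\gamma\|x-y\|$. Define
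$$Q(x,t):=\frac{V(x+te_1)-V(x)}t,\qquad Q(x,0):=(H(x)-cI)e_1.$$
This is a continuous map from $\mathbb R^2\times[0,\infty)$ to $\mathbb R^2\cong\mathbb C$ with $|Q|\ge\gamma$, so it has a continuous argument. Its rate of change is at most $\min\{L_H,2L/t\}$ in $t$ and at most $2L/t$ in $x$.

Put $D:=\|x-y\|$, and move from $(x,0)$ to $(x,D)$, then to $(y,D)$, and then to $(y,0)$. Along this path the argument changes by $O\big((L/\gamma)\log(2+L_HD/L)\big)$. Finally,
$$Q(x,0)=\Big(\frac{\lambda_1+\lambda_2}2-c\Big)+\frac{\lambda_1-\lambda_2}2\,e^{2\mathrm i\vartheta(x)}.$$
The first term has smaller modulus than the second. The argument of $Q(x,0)$ can therefore be chosen within $\pi/2$ of $2\vartheta(x)$ at every point, which proves the logarithmic bound. ∎
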